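# Max-Min Fair Allocation with Random Rankings: Asymptotic Value and Tight Approximability

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study max-min fair allocation of $K$ indivisible resources among $N$ additive agents whose rankings are independent and uniformly random. The utilities can be any nonnegative values consistent with the rankings, and may be chosen after the rankings are drawn. This includes independent utilities with an arbitrary distribution for each agent. For $K=LN$, with $L$ a sufficiently large fixed integer, the best approximation ratio attainable in polynomial time with high probability is $1-\Theta(1/\sqrt L)$, unless $\mathrm{NP}=\mathrm{RP}$. The hardness half uses adversarial values. Whenever $K/N\to\infty$, a single polynomial-time algorithm is asymptotically optimal with high probability. For i.i.d. utilities with $K/N\to\infty$, we also prove that the max-min value is asymptotic in probability to an explicit functional of the agents' empirical distributions. This formula needs no tail, moment, or continuity assumption.

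## I. Introduction

Max-min fairness asks for an allocation that makes the least satisfied agent as well off as possible. With indivisible resources and additive utilities, this is the Santa Claus problem [2]. It is NP-hard to guarantee more than half of the optimum [3], and the known polynomial-time guarantees lose polynomial factors [4], [5]. Rounding the linear relaxation costs each agent at most one resource [3], but that resource may carry all of her utility.

Random utilities offer a way around the worst case. For $K=N$, the problem is the random bottleneck assignment problem [6]. Glazner and Leshem [1] found the asymptotic max-min value for i.i.d. utilities in three regimes: $K=N$ with regularly varying quantiles, $K=LN$ with Weibull-type or bounded utilities, and fixed $N$ with finite variance. In the last two regimes they showed that the price of fairness vanishes. They list heterogeneous utilities among their open directions, and for $K>N$ their experiments use bounds because the optimum is hard to compute.

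A parallel literature asks when random instances admit envy-free allocations [7], [8]. Bai and Gölz [9] allow agent-specific distributions with densities bounded above and below, and allocate by weighted utility when $K=\Omega(N\log N)$. Benadè, Halpern, Psomas, and Verma [10] rename the resources at random for each agent, and obtain ordinal fairness guarantees when $K\gg N^2$. Their model is the closest to ours. These results do not approximate the max-min optimum.

This leaves a basic question: can the max-min optimum of a random instance be described and attained when nothing is assumed about the distributions?

**Novelty and contributions:** We show that randomness of the rankings is enough, once there are many resources per agent.

First, we give an approximation scheme. If $D$ is a sufficiently large integer and $K\ge D^2N$, it attains a fraction $1-O(1/D)$ of the optimum, in time $D^{O(D)}$ times a polynomial. With probability $1-O(D^3/K)$ over the rankings, this holds for all consistent utilities at once (Theorem 3). A constant number of resources per agent therefore suffices for any fixed accuracy. The same method handles Nash welfare and the trade-off between fairness and total welfare.

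Second, the dependence on $K/N$ is optimal for this model. For each fixed integer $L\ge2$ and $K=LN$, the ratio $1-1/(6\sqrt L)$ cannot be guaranteed for all consistent utilities in polynomial time, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem 4).

Third, for nonnegative i.i.d. utilities and $K/N\to\infty$, the max-min value satisfies

$$M_{N,K}\sim K\min_{w\ge0,\ \sum_i w_i=1}\ \mathbb E\Big[\max_i w_i\widehat U_i\Big]$$

in probability (Theorem 2). Here the $\widehat U_i$ are independent samples from the agents' realized rows, and the expectation is over these samples only. The utility distribution is arbitrary and may change with $N$ and $K$.

Several ingredients come from earlier work. Our capacity constraints are Border's inequalities from auction theory [11], for which reductions to small or one-parameter families appear in [12], [13]. Exhaustive search on small components follows Beck [14]. Our uniform estimate uses a discrepancy theorem of Gnewuch and Hebbinghaus [15] and dyadic chaining as in [16]. The hardness gadget is the standard orientation gadget [4], [17].

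Section II sets up the model, and Section III describes the structure of random rankings. Sections IV, V, and VI treat the value, the algorithm, and hardness. Section VII concludes. The lemmas are proved in the appendices.

## II. Problem Formulation

The agents are $[N]=\{1,\dots,N\}$ and the resources are $[K]$. Given $\mathbf u\in\mathbb R_+^{N\times K}$, write $u_i(A)=\sum_{j\in A}u_{i,j}$. An allocation is a partition $(A_1,\dots,A_N)$ of the resources. Disjoint bundles can always be completed to an allocation without harming anyone. The max-min value is

$$m(\mathbf u)=\max_{(A_1,\dots,A_N)}\min_i u_i(A_i).$$

For a random matrix $\mathbf U$, put $M_{N,K}=m(\mathbf U)$ and $S_{N,K}=\sum_j\max_iU_{i,j}$. The price of fairness of a max-min allocation is $1-\sum_iU_i(A_i)/S_{N,K}$. It is at most $1-NM_{N,K}/S_{N,K}$.

### A. Utility Models

Let $\pi_1,\dots,\pi_N$ be independent uniform permutations of $[K]$, where $\pi_i(r)$ is the $r$th favorite resource of agent $i$.

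**Definition 1.** A matrix $\mathbf u\in\mathbb R_+^{N\times K}$ is *consistent* if $u_{i,\pi_i(1)}\ge\dots\ge u_{i,\pi_i(K)}$ for every $i$.

Consistent matrices cover all models whose rows are independent and individually exchangeable, since ties can be broken uniformly at random. These include independent entries $U_{i,j}\sim F_i$, which in turn include the i.i.d. model of [1]. An algorithm receives the rankings and a consistent rational matrix.

### B. Prefix Profiles

Let $P_i(r)=\{\pi_i(1),\dots,\pi_i(r)\}$. A *profile* is a vector $\mathbf r\in\{0,\dots,K\}^N$. Write $|\mathbf r|=\sum_ir_i$, and let $s(\mathbf r)$ be the number of nonzero coordinates. Define

$$W(\mathbf r)=\bigcup_iP_i(r_i),\qquad \Delta(\mathbf r)=|\mathbf r|-|W(\mathbf r)|,\qquad \rho(\mathbf r)=K-K\prod_i\Big(1-\frac{r_i}K\Big).$$

Thus $\rho(\mathbf r)=\mathbb E|W(\mathbf r)|$, and $\Delta$ counts repeated entries. Both are nondecreasing in $\mathbf r$. From $\rho(\mathbf r)\ge K(1-e^{-|\mathbf r|/K})$ we get

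$$\rho(\mathbf r)\ge|\mathbf r|\Big(1-\frac{|\mathbf r|}{2K}\Big),\qquad \rho(\mathbf r)\ge\tfrac12\min\{|\mathbf r|,K\}.\tag{1}$$

Given the prefixes of a profile $\mathbf q$, the next entry of agent $i$ is a repeat with probability

$$\frac{|W(\mathbf q)|-q_i}{K-q_i}\le\frac{|\mathbf q|}K.\tag{2}$$

In Sections III–V, $D$ is an integer larger than a suitable absolute constant, and $K\ge D^2N$. We may assume $K\ge D^3$, since otherwise the probability bounds are vacuous. Set

$$\varepsilon=1/D,\qquad n=\varepsilon^2K\ge N,\qquad a=1000,\qquad d=\lfloor D/(4a)\rfloor.$$

Then $d\ge\max\{2,D/(8a)\}$ and $n\ge K^{1/3}\ge D$. Constants in $O(\cdot)$ are absolute unless marked by a subscript.

## III. The Structure of Random Rankings

The first lemma controls short profiles, and the second controls long ones.

**Lemma 1.** There is an event $\mathcal E_1$ of probability $1-O(D^3/K)$ on which every profile with $0<|\mathbf r|\le5\varepsilon K$ and $\Delta(\mathbf r)\ge a\varepsilon|\mathbf r|$ satisfies:

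(a) $\Delta(\mathbf r)\le s(\mathbf r)$;

(b) if $\Delta(\mathbf r)\ge s(\mathbf r)-1$, then $\Delta(\mathbf r)\le\log_2K$.

*Proof.* See Appendix A.

**Lemma 2.** For each constant $\kappa\ge1$, with probability at least $1-e^{-\kappa n}$, every profile with $|\mathbf r|\ge\varepsilon K$ satisfies

$$\big||W(\mathbf r)|-\rho(\mathbf r)\big|=O_\kappa(\varepsilon)\,\rho(\mathbf r).$$

*Proof.* See Appendix B.

Next we give each agent a *head* $P_i(b_i)$, inside which conflicts will be resolved exactly. Start with $b_i=d$ for all $i$, and apply the following rule for as long as possible:

> If $b_i\le r\le3\varepsilon K$ and at least $r/d$ resources of $P_i(r)$ lie in other agents' heads, raise $b_i$ to the least multiple of $d$ that exceeds $r$.

The *head graph* joins each agent to the resources in her head. A *head assignment* gives each resource of $W(\mathbf b)$ to one of its neighbors. An agent is *solitary* if she is the only agent in her component. Let $Y$ count the ordered pairs of distinct agents that share a component.

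**Lemma 3.** The final heads have the following properties.

(a) On $\mathcal E_1$, $|\mathbf b|\le2\varepsilon K$. For $b_i\le r\le3\varepsilon K$, fewer than $r/d$ resources of $P_i(r)$ lie in other heads.

(b) On $\mathcal E_1$, each component has at most one cycle and at most $K$ head assignments.

(c) $\mathbb E[Y\mathbf 1_{\mathcal E_1}]=O(D^3N^2/K)$. The probability that $\mathcal E_1$ holds and the head graph has a cycle is $O(D^5N^2/K^2)$.

*Proof.* See Appendix C.

For $0\le t_i\le K-b_i$, put $Q_i(t_i)=P_i(b_i+t_i)\setminus P_i(b_i)$ and $Q(\mathbf t)=\bigcup_iQ_i(t_i)$. The next lemma shows that reserving all heads costs little of this remaining supply.

**Lemma 4.** There are an absolute constant $C_1$ and an event $\mathcal E\subseteq\mathcal E_1$, of probability $1-O(D^3/K)$, on which the following hold for all $\mathbf r$ and $\mathbf t$:

(a) $|W(\mathbf r)|\le(1+C_1\varepsilon)\rho(\mathbf r)$, and $|W(\mathbf r)|\ge(1-C_1\varepsilon)\rho(\mathbf r)$ if $|\mathbf r|\ge\varepsilon K$;

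(b) $|Q(\mathbf t)|\le(1+C_1\varepsilon)\rho(\mathbf t)$;

(c) $|Q(\mathbf t)\setminus W(\mathbf b)|\ge(1-C_1\varepsilon)\rho(\mathbf t)-C_1\varepsilon\sum_{i:t_i>0}b_i$.

*Proof.* See Appendix D.

The heads and the event $\mathcal E$ depend only on the rankings. We turn supply estimates into allocations with the following form of Hall's theorem.

**Claim 1.** For each agent, let $\emptyset=R_i(0)\subseteq R_i(1)\subseteq\cdots$ be a finite chain of resource sets, and let $0=y_i(0)\le y_i(1)\le\cdots$ be integers. Suppose that

$$\sum_iy_i(t_i)\le\Big|\bigcup_iR_i(t_i)\Big|$$

for every $\mathbf t$ such that $y_i(t_i)>0$ whenever $t_i>0$. Then a bipartite matching yields disjoint bundles $A_i\subseteq\bigcup_tR_i(t)$ with $|A_i\cap R_i(t)|\ge y_i(t)$ for all $i,t$.

*Proof.* Create $y_i(t)-y_i(t-1)$ requests adjacent to $R_i(t)$. Given a set of requests, let $t_i$ be the largest level of agent $i$ that occurs in it, or zero if none does. The assumed inequality gives Hall's condition for this set. ∎

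## IV. The Max-Min Value

Given $\mathbf u$, let $\widehat U_1,\dots,\widehat U_N$ be independent, with $\widehat U_i$ a uniformly chosen entry of row $i$. Define

$$\Phi_{\mathbf u}(w)=K\,\mathbb E\max_iw_i\widehat U_i,\qquad V(\mathbf u)=\min_{w\ge0,\ \sum_iw_i=1}\Phi_{\mathbf u}(w).$$

The function $\Phi_{\mathbf u}$ is convex and depends only on the sorted rows. For consistent $\mathbf u$, setting $r_i(x)=|\{j:w_iu_{i,j}>x\}|$ gives

$$\Phi_{\mathbf u}(w)=\int_0^\infty\rho(\mathbf r(x))\,dx,\qquad \sum_j\max_iw_iu_{i,j}=\int_0^\infty|W(\mathbf r(x))|\,dx.\tag{3}$$

The first identity holds for every matrix. For $\mathcal R\subseteq[N]$, let $\mathbf u^{\mathcal R}$ be obtained by replacing $u_{i,\pi_i(1)}$ with zero for each $i\in\mathcal R$.

**Theorem 1.** There is an absolute constant $C$ such that, if $D\ge C$ and $K\ge D^2N$, then with probability at least $1-CD^3/K$ every consistent matrix satisfies

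$$(1-C/D)\,V(\mathbf u^{[N]})\le m(\mathbf u)\le(1+C/D)\,V(\mathbf u).$$

Deleting top entries is necessary at this level of generality, since two agents may share a favorite and value nothing else. For i.i.d. utilities it can be avoided, even when single resources are worth more than the optimum.

**Theorem 2.** Let $K/N\to\infty$. Let the entries of $\mathbf U$ be i.i.d. with any distribution $F$ on $[0,\infty)$, which may depend on $N$ and $K$. Then, for every $\eta>0$,

$$\mathbb P\big((1-\eta)V(\mathbf U)\le M_{N,K}\le(1+\eta)V(\mathbf U)\big)\to1.$$

The growth condition cannot be dropped: unit utilities give $V=K/N$ and $M_{N,K}=\lfloor K/N\rfloor$. The normalization must in general be random, as $N=1$ with a Pareto law of index below one already shows. Before the proofs, we note a consequence for efficiency.

**Corollary 1.** Under the assumptions of Theorem 2, suppose $F(0)=0$, and let $\bar w=(1/N,\dots,1/N)$. Then

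$$\frac{NM_{N,K}}{S_{N,K}}-\frac{V(\mathbf U)}{\Phi_{\mathbf U}(\bar w)}\xrightarrow{\mathrm P}0.$$

Hence $NM_{N,K}\sim S_{N,K}$ in probability if and only if equal weights asymptotically minimize $\Phi_{\mathbf U}$ in ratio. In that case the price of fairness of every max-min allocation tends to zero in probability.

*Proof.* Break ties at random, so that the rankings are independent of the sorted rows. Given those rows, $X=S_{N,K}/(N\Phi_{\mathbf U}(\bar w))$ has mean one. Each row sum is at most $N\Phi_{\mathbf U}(\bar w)$, so $X\le N$. On $\mathcal E$, (3) and Lemma 4(a) give $X\le1+C_1\varepsilon$. Thus

$$\mathbb E|X-1|=2\,\mathbb E(X-1)_+=O(1/D+D^3N/K).$$

Since $D$ is arbitrary, $X\to1$ in probability. Now apply Theorem 2. ∎

Both lower bounds rest on one lemma.

**Lemma 5.** Suppose $\mathcal E$ holds. Let $\mathcal R$ contain all agents of each component with a cycle, and all but at most one agent of every other component. Then $m(\mathbf u)\ge(1-O(\varepsilon))V(\mathbf u^{\mathcal R})$ for every consistent $\mathbf u$.

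*Proof.* See Appendix E.

*Proof of Theorem 1.* For every allocation and all weights $w\ge0$ summing to one,

$$\min_iu_i(A_i)\le\sum_iw_iu_i(A_i)\le\sum_j\max_iw_iu_{i,j}.$$

The upper bound follows from (3) and Lemma 4(a). The lower bound is Lemma 5 with $\mathcal R=[N]$. ∎

*Proof of Theorem 2.* The upper bound follows from Theorem 1. For the lower bound, we compare the agents who lose their favorite with a small number of additional i.i.d. agents.

Fix $D$ and $\delta\in(0,1/2)$. By Lemmas 3(c) and 4, $Y=o_{\mathrm P}(N)$, and with probability tending to one $\mathcal E$ holds and the head graph is a forest. Along subsequences with bounded $N$, we have $Y=0$ with probability tending to one, and Lemma 5 applies with $\mathcal R=\emptyset$. So assume $N\to\infty$.

By Rényi's representation [20], the $r$th largest entry of row $i$ can be written as $F^{-1}(e^{-\Gamma_i(r)/K})$, where

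$$\Gamma_i(r)=\sum_{k=1}^r\frac K{K-k+1}\,\xi_{i,k}.$$

The $\xi_{i,k}$ are independent standard exponentials, independent of the rankings. Larger $\Gamma$ means smaller utility.

*Step 1: choosing $\mathcal R$.* In each component, leave out the agent with the largest $\Gamma_i(2)$ and put the others in $\mathcal R$. Then

$$Z:=\sum_{i\in\mathcal R}e^{\Gamma_i(2)}\le\sum_{(i,i')}e^{(\Gamma_i(2)+\Gamma_{i'}(2))/2},$$

where the last sum runs over the $Y$ pairs sharing a component. Given the rankings, its mean is $O(Y)$. Hence $Z=o_{\mathrm P}(N)$. If $g_\ell$ is the $\ell$th largest value of $\Gamma_i(2)$ in $\mathcal R$, then $e^{g_\ell}\le Z/\ell$.

*Step 2: pairing.* Introduce $N'=\lceil\delta N\rceil$ additional rows, and draw only their first exponentials. Let $g'_\ell$ be the $\ell$th largest of these. Then $e^{-g'_\ell}$ is the $\ell$th smallest of $N'$ uniform variables. For $x\ge2$, the Chernoff bound gives

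$$\mathbb P\big(e^{-g'_\ell}>x\ell/N'\text{ for some }\ell\big)\le\sum_{\ell\ge1}e^{-x\ell/8}.$$

Therefore, with probability tending to one, $|\mathcal R|\le N'$ and

$$g'_\ell\ge g_\ell+2/\delta^2\qquad(1\le\ell\le|\mathcal R|).\tag{4}$$

On this event, pair the $\ell$th agent of $\mathcal R$ with the $\ell$th additional row. Otherwise make no pairs.

*Step 3: coupling.* We build an array $\widetilde{\mathbf U}$ of $N+N'$ sorted rows. The partner of agent $i$ uses $\xi_{i,k+1}$ as its $k$th exponential, for $2\le k\le K-1$. Agent $i$ herself keeps only $\xi_{i,1}$ and $\xi_{i,2}$. Unpaired original rows are unchanged, and all missing exponentials are drawn afresh. The pairing did not depend on the exponentials that were moved. So, given the rankings, the rows of $\widetilde{\mathbf U}$ are i.i.d.

With probability tending to one, $\sum_k\xi_{i,k}\le2K$ for all $i$. If $\Gamma'$ belongs to the partner of $i$ and $r\le(1-\delta)K$, then (4) gives

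$$\Gamma_i(r+1)-\Gamma'(r)=\Gamma_i(2)-\Gamma'(1)+\sum_{k=2}^r\frac{K\xi_{i,k+1}}{(K-k)(K-k+1)}\le0.$$

Thus row $i$ of $\mathbf U^{\mathcal R}$ dominates its partner in the largest $K'=\lfloor(1-\delta)K\rfloor$ entries.

Capping all coordinates of a profile at $K'$ retains at least a fraction $K'/K$ of $\rho$: either nothing changes, or the capped value is at least $K'$. Also, adding rows cannot increase $V$. By (3), for large $K$,

$$V(\mathbf U^{\mathcal R})\ge(1-2\delta)V(\widetilde{\mathbf U}).\tag{5}$$

*Step 4: removing the additional rows.* Let $w$ be the minimizer of $\Phi_{\widetilde{\mathbf U}}$ with the least Euclidean norm. By symmetry, each coordinate has conditional mean $1/(N+N')$ given the rankings. The weight outside the solitary original agents therefore has conditional mean at most $(Y+N')/(N+N')$. By Markov's inequality, it is at most $\sqrt\delta$ with probability at least $1-\sqrt\delta-o(1)$.

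The solitary rows agree in $\mathbf U$ and $\widetilde{\mathbf U}$. Restricting $w$ to them and renormalizing gives $V(\widetilde{\mathbf U})\ge(1-\sqrt\delta)V(\mathbf U)$. With (5) and Lemma 5,

$$M_{N,K}\ge(1-O(1/D))(1-2\delta)(1-\sqrt\delta)\,V(\mathbf U)$$

with probability at least $1-\sqrt\delta-o(1)$. Let $\delta\to0$ and $D\to\infty$. ∎

## V. An Approximation Scheme for Arbitrary Utilities

We now approximate $m(\mathbf u)$ itself, with no additive loss.

**Theorem 3.** There are an absolute constant $C$ and a deterministic algorithm with the following property. Given an integer $D\ge C$ and an instance with $K\ge D^2N$, it runs in time $D^{O(D)}$ times a fixed polynomial in the input length. With probability at least $1-CD^3/K$ over the rankings, its output for every consistent $\mathbf u$ satisfies

$$\min_iu_i(A_i)\ge(1-C/D)\,m(\mathbf u).$$

Under the same conditions, variants of the algorithm achieve either of the following:

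(a) at least $1-C/D$ times the optimal Nash welfare $(\prod_iu_i(A_i))^{1/N}$;

(b) given feasible utility floors $\tau_i$, utilities at least $(1-C/D)\tau_i$, and total welfare at least $1-C/D$ times the best welfare subject to the original floors.

**Corollary 2.** If $K/N\to\infty$, a polynomial-time algorithm attains $(1-o(1))\,m(\mathbf u)$ for all consistent $\mathbf u$, with probability tending to one. In particular, this holds for independent utilities $U_{i,j}\sim F_i$ with arbitrary $F_1,\dots,F_N$.

*Proof.* Take $D=\lfloor\min\{\sqrt{K/N},\ \ln K/\ln\ln K\}\rfloor$. ∎

The algorithm allows bundles to overlap outside the heads, subject to $D$ budget constraints. These constraints are tangent bounds on $\rho$. Put

$$\Lambda=\{0,\varepsilon,\dots,1-\varepsilon\},\qquad \gamma=1+C_1\varepsilon\le2,$$

$$\psi(t)=-K\ln(1-t/K),\qquad \phi(\lambda)=1-\lambda+\lambda\ln\lambda,\qquad\phi(0)=1.$$

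For $\lambda\in\Lambda$ and $0\le t<K$, compute any integers

$$c_\lambda(t)\in[\gamma\lambda\psi(t),\ \gamma\lambda\psi(t)+2],\qquad \beta_\lambda\in[\gamma K\phi(\lambda)+2n,\ \gamma K\phi(\lambda)+4n].$$

**Definition 2.** A *plan* consists of a head assignment $(H_i)$, sets $T_i\subseteq[K-b_i]$, and nonnegative integers $z_{i,\lambda}$ such that

$$y_i(t):=|T_i\cap[t]|\le c_\lambda(t)+z_{i,\lambda},\qquad \sum_iz_{i,\lambda}\le\beta_\lambda\tag{6}$$

for all $i$, all $0\le t\le K-b_i$, and all $\lambda\in\Lambda$. It is *strict* if $\sum_iz_{i,\lambda}\le\gamma K\phi(\lambda)$ for all $\lambda$. The *planned bundle* of agent $i$ is

$$\widehat A_i=H_i\cup\{\pi_i(b_i+t):t\in T_i\}.$$

The following three lemmas hold on $\mathcal E$.

**Lemma 6.** For every allocation $(A_i)$, there is a strict plan with $\widehat A_i\supseteq A_i$ for all $i$.

**Lemma 7.** From any plan, one can compute in polynomial time an allocation with $u_i(A_i)\ge(1-O(\varepsilon))\,u_i(\widehat A_i)$ for every agent and every consistent $\mathbf u$.

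**Lemma 8.** Within the time bound of Theorem 3, one can find a plan whose value $\min_iu_i(\widehat A_i)$ is at least that of every strict plan. The same holds for the product of the planned utilities, and for their sum subject to floors.

*Proofs.* See Appendix F.

*Proof of Theorem 3.* Compute the heads, find a plan by Lemma 8, and convert it by Lemma 7. On $\mathcal E$, Lemma 6 shows that this plan is at least as good as an optimal allocation, and each agent then loses only a fraction $O(\varepsilon)$. This argument applies to all three objectives.

If $|\mathbf b|>2\varepsilon K$, a component has more than $K$ head assignments, or no plan or matching is found, return an arbitrary allocation. The time bound then holds outside $\mathcal E$ as well. ∎

## VI. Proportional Growth: A Matching Hardness Bound

For $K=LN$ with large fixed $L$, Theorem 3 gives the ratio $1-O(1/\sqrt L)$. The order of this loss is optimal.

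**Theorem 4.** Fix an integer $L\ge2$ and let $K=LN$. Suppose a polynomial-time algorithm has the following property for all large $N$: with probability at least $1/2$ over the rankings, it attains at least

$$\Big(1-\frac1{6\sqrt L}\Big)m(\mathbf u)$$

for every consistent $\mathbf u$. Then $\mathrm{NP}=\mathrm{RP}$.

Let $q=\lceil5\sqrt L\rceil<6\sqrt L$, and call $P_i(q)$ the *list* of agent $i$. Let $G$ be a graph of maximum degree three, with the edges at each vertex numbered from one.

An *embedding* of $G$ chooses a *core agent* for each vertex. Her $k$th favorite resource is the *port* of her $k$th edge. For each edge, the embedding also chooses agents $i_1,\dots,i_\ell$ and resources $j_0,\dots,j_\ell$, where $j_0,j_\ell$ are the two ports of the edge and the list of $i_k$ contains $j_{k-1}$ and $j_k$. All these agents and resources are distinct, and the chosen agents' lists have no other intersections.

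**Lemma 9.** If $G$ has at most $N^{0.1}$ vertices, a polynomial-time procedure finds an embedding that uses $o(N)$ agents, with probability $1-o(1)$.

*Proof.* See Appendix G.

*Proof of Theorem 4.* Satisfiability is NP-complete when clauses have at most three literals and each variable occurs at most three times [18]. After eliminating pure literals, each literal occurs once or twice.

Form a graph $G$ on the literals and clauses. Join each literal first to its negation, and then to the clauses containing it. Call an orientation *valid* if every clause receives an edge, and every literal receives either its first edge or all its clause edges.

A valid orientation exists exactly when the formula is satisfiable. Given a valid orientation, declare true the literals that receive their first edges. Given a satisfying assignment, direct first edges to true literals, and direct a clause edge to its clause exactly when its literal is true.

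Choose $N$ polynomially large, sample the rankings, and embed $G$. Each chosen agent has raw value one for the resources in her list and zero for the rest. The one exception is that a literal with $k$ occurrences values her favorite at $k$. Her target $\tau_i$ is her total raw value minus an allowance, which is:

- $k$ for a literal with $k$ occurrences;
- $k-1$ for a clause with $k$ literals;
- $1$ for an agent on an edge.

Every target is an integer in $[1,q]$. Divide each chosen agent's values by her target, and let all other agents value every resource at one. The resulting matrix is consistent.

Suppose a valid orientation exists. On each edge, give the receiving core agent her port, and give each of $i_1,\dots,i_\ell$ her shared resource farther from that port. Give every chosen agent the unshared resources in her list. All targets are met. Since $K-o(N)\ge N$ resources remain, every other agent can receive one. Hence $m(\mathbf u)\ge1$.

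Conversely, suppose all targets are met. On each edge, each of $i_1,\dots,i_\ell$ holds at least one of $j_0,\dots,j_\ell$. So at most one of the two core agents holds her port. Direct the edge to that agent, or arbitrarily if there is none. The allowances make this orientation valid.

For a satisfiable formula, with probability at least $1/2-o(1)$ the assumed algorithm gives each chosen agent raw value greater than $(1-1/q)\tau_i\ge\tau_i-1$. By integrality, it meets all targets. For an unsatisfiable formula, no allocation does. Checking the targets is therefore a one-sided randomized polynomial-time test for satisfiability. ∎

## VII. Conclusion

With independent uniform rankings, max-min allocation is efficiently approximable once the number of resources per agent is large. For adversarial consistent utilities and large fixed $L=K/N$, the best polynomial-time loss has order $1/\sqrt L$, unless $\mathrm{NP}=\mathrm{RP}$. For i.i.d. utilities and $K/N\to\infty$, one formula gives the asymptotic value for every distribution.

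The hardness proof chooses the utilities after seeing the rankings, so it does not establish hardness for i.i.d. instances. The constants in the algorithm are large and have not been optimized. Correlated rankings are not covered.

## Appendix A: Proof of Lemma 1

Fix integers $1\le s\le N$, $s\le R\le5\varepsilon K$, and $a\varepsilon R\le k\le6an$. Call a set of $s$ agents a *witness* if it is the support of a profile with $|\mathbf r|=R$ and $\Delta(\mathbf r)\ge k$.

Round the positive coordinates of such a profile up to multiples of $g=\lceil R/s\rceil$. The new profile has length at most $2R$ and at least $k$ repeats. Its positive coordinates, divided by $g$, sum to at most $2s$. Hence there are at most

$$\binom Ns\binom{2s}s\le(4eN/s)^s$$

rounded profiles. By (2), each has at least $k$ repeats with probability at most

$$\binom{2R}k\Big(\frac{2R}K\Big)^k\le\Big(\frac{4eR^2}{kK}\Big)^k\le\Big(\frac{24e}a\,x\Big)^k,\qquad x:=\frac k{6an}\le1.$$

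Moreover, $(4enx/s)^s\le e^{4nx}=e^{2k/(3a)}$. Since $a=1000$,

$$\mathbb E[\text{number of witnesses}]\le\Big(\frac Nn\Big)^s8^{-k}\Big(\frac k{6an}\Big)^{k-s}.\tag{7}$$

In every use of (7) we have $k\ge s-1$, so each $k$ corresponds to $O(Dk^2)$ pairs $(s,R)$.

A violation of (a) gives a witness with $k=\max\{\lceil a\varepsilon R\rceil,s+1\}\le6an$. The total probability is

$$O(D/n)\sum_kk^38^{-k}=O(D^3/K).$$

A violation of (b) gives a witness with $k=\max\{\lceil a\varepsilon R\rceil,s-1,\lceil\log_2K\rceil\}$. This is at most $6an$, because $n\ge K^{1/3}$. The total probability is

$$O(Dn)\sum_{k\ge\log_2K}k^28^{-k}=O(1/K).\qquad∎$$

## Appendix B: Proof of Lemma 2

We use two published results.

*Freedman's inequality* [19]. Let $X$ be a sum of martingale differences of absolute value at most one, whose conditional variances sum to at most $v$. Then $\mathbb P(|X|\ge\sqrt{2vh}+2h)\le2e^{-h}$ for $h>0$.

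*Discrepancy of Latin hypercube samples* [15]. Let $\sigma_1,\dots,\sigma_N$ be independent uniform permutations of $[K]$, and let the $\omega_{i,j}$ be independent uniform variables on $[0,1)$. Consider the $K$ points $((\sigma_i(j)-1+\omega_{i,j})/K)_{i\le N}$, for $j\in[K]$. There are absolute constants $c_1,c_2>0$ such that, for every $x>0$, with probability at least $1-e^{c_2N-c_1Kx^2}$, the fraction of points in every box $\prod_i[0,p_i)\subseteq[0,1)^N$ is within $x$ of its volume.

**Long profiles.** Take $\sigma_i(j)=K+1-\pi_i^{-1}(j)$. The box with $p_i=1-r_i/K$ contains exactly $K-|W(\mathbf r)|$ points and has volume $1-\rho(\mathbf r)/K$. Choosing $x=O_\kappa(\varepsilon)$ and using (1) proves the lemma for $|\mathbf r|\ge K/4$, with failure probability at most $e^{-\kappa n}/2$.

**Increments.** For shorter profiles this additive error is too large, so we use chaining. Put

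$$\zeta(\mathbf r)=|W(\mathbf r)|-\rho(\mathbf r),\qquad f(\mathbf r)=K-\rho(\mathbf r).$$

Let $\mathbf q'$ extend $\mathbf q$ by one entry of agent $i$. That entry is new with conditional probability $(K-|W(\mathbf q)|)/(K-q_i)$, and $f(\mathbf q')/f(\mathbf q)=1-1/(K-q_i)$. It follows that

$$\zeta(\mathbf q')-\frac{f(\mathbf q')}{f(\mathbf q)}\zeta(\mathbf q)$$

is the conditionally centered indicator that the entry is new. For $\mathbf q\le\mathbf r$ with $|\mathbf r|\le K/2$, define

$$X(\mathbf q,\mathbf r)=\zeta(\mathbf r)-\frac{f(\mathbf r)}{f(\mathbf q)}\zeta(\mathbf q).$$

Along a fixed increasing path from $\mathbf q$ to $\mathbf r$, this is a sum of such centered indicators with deterministic weights in $[0,1]$. By (2), their conditional variances sum to at most $(|\mathbf r|-|\mathbf q|)|\mathbf r|/K$.

**Chaining.** Fix an integer $0\le k\le\log_2D$. Consider profiles whose coordinates are multiples of $D$ and which satisfy $|\mathbf r|\le\min\{2^k\varepsilon K,K/2\}$. For $0\le\ell\le k$, let $\mathbf r^\ell$ be $\mathbf r$ rounded down to multiples of $2^\ell D$. Put $\mathbf r^{k+1}=0$.

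Since $\varepsilon K=Dn$, we have $|\mathbf r^\ell|-|\mathbf r^{\ell+1}|\le2^\ell Dn$. The variance bound for $X(\mathbf r^{\ell+1},\mathbf r^\ell)$ is therefore at most $v_\ell=2^{k+\ell}n$.

The profile $\mathbf r^\ell$ determines $\mathbf r^{\ell+1}$. After division by $2^\ell D$, it is a nonnegative integer vector with sum at most $2^{k-\ell}n$. As $N\le n$, the number of possibilities is at most

$$\big(e(1+2^{k-\ell})\big)^n\le e^{2n(k-\ell+1)}.$$

Apply Freedman's inequality with $h_\ell=(\kappa+4)n(k-\ell+1)$. A union bound over all profiles, levels, and $k$ gives failure probability at most $4ne^{-(\kappa+2)n}\le e^{-\kappa n}/2$. Outside this event,

$$|\zeta(\mathbf r)|\le\sum_{\ell=0}^k\big(\sqrt{2v_\ell h_\ell}+2h_\ell\big)=O_\kappa(2^kn).$$

Taking the least admissible $k$ gives $|\zeta(\mathbf r)|=O_\kappa(\varepsilon)(|\mathbf r|+\varepsilon K)$.

**Interpolation.** Let $\varepsilon K\le|\mathbf r|\le K/4$, and round $\mathbf r$ down and up to multiples of $D$, obtaining $\mathbf r^-$ and $\mathbf r^+$. Then $|\mathbf r^+|-|\mathbf r^-|\le\varepsilon K$ and $|\mathbf r^+|\le2|\mathbf r|\le K/2$. By (2),

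$$\mathbb E\Delta(\mathbf r^+)-\mathbb E\Delta(\mathbf r^-)\le2\varepsilon|\mathbf r|.$$

Since $\zeta=\mathbb E\Delta-\Delta$ and $\Delta$ is monotone,

$$|\zeta(\mathbf r)|\le\max_\pm|\zeta(\mathbf r^\pm)|+2\varepsilon|\mathbf r|=O_\kappa(\varepsilon)|\mathbf r|.$$

Now apply (1). ∎

## Appendix C: Proof of Lemma 3

At every stage, each nonsolitary agent has at least $b_i/(2d)$ shared resources in her head. This is immediate if $b_i=d$. Otherwise, her last increase provided $r/d$ shared resources with $b_i\le2r$, and shared resources stay shared.

Let $S$ be the agent set of a union of components, each with at least two agents. Let $\mathbf b_S$ equal $\mathbf b$ on $S$ and zero elsewhere. A resource of degree $k\ge2$ contributes $k-1\ge k/2$ repeats, so

$$\Delta(\mathbf b_S)\ge\frac{|\mathbf b_S|}{4d}\ge a\varepsilon|\mathbf b_S|.\tag{8}$$

(a) Initially $|\mathbf b|=Nd\le\varepsilon K$, and one step adds at most $3\varepsilon K$. Suppose $|\mathbf b|$ exceeds $2\varepsilon K$ for the first time, and let $S$ contain all nonsolitary agents. Solitary agents still have $b_i=d$, so $\varepsilon K<|\mathbf b_S|\le5\varepsilon K$. By (8), $\Delta(\mathbf b_S)>an\ge N$, which contradicts Lemma 1(a). The second assertion is the stopping condition.

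(b) The claim is trivial for solitary agents. Any other component, with agent set $S$, has cycle rank $\Delta(\mathbf b_S)-|S|+1\ge0$. By (8) and Lemma 1, this rank is at most one and $\Delta(\mathbf b_S)\le\log_2K$. The number of head assignments is

$$\prod_j\deg(j)\le2^{\Delta(\mathbf b_S)}\le K.$$

(c) On $\mathcal E_1$, a component with $s\ge2$ agents and total head length $R$ is a witness for $k=\max\{\lceil a\varepsilon R\rceil,s-1\}$. Multiplying (7) by $s^2$ and summing gives

$$\mathbb E[Y\mathbf 1_{\mathcal E_1}]=O\big(Dn(N/n)^2\big)=O(D^3N^2/K).$$

If the component has a cycle, we may take $k=\max\{\lceil a\varepsilon R\rceil,s\}$. Summing (7) then gives $O(D(N/n)^2)=O(D^5N^2/K^2)$. ∎

## Appendix D: Proof of Lemma 4

Consider all vectors whose coordinates are nonnegative multiples of $d$ with sum at most $2\varepsilon K$. There are at most $2^{N+2\varepsilon K/d}\le e^{17an}$ of them. Cyclically shifting each ranking by the corresponding coordinate of a fixed vector again gives independent uniform rankings.

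Let $\mathcal E$ be the event that $\mathcal E_1$ holds and that the conclusion of Lemma 2, with $\kappa=17a+1$, holds for all these shifts. Its complement has probability $O(D^3/K)+e^{-n}=O(D^3/K)$.

For lengths at least $\varepsilon K$, parts (a) and (b) follow from the shifts $0$ and $\mathbf b$. For shorter lengths, the upper bounds follow from (1), since a union has at most as many resources as entries.

For (c), first suppose $|\mathbf t|\le\varepsilon K$. Let $S$ be the support of $\mathbf t$, and put $r_i=b_i+t_i$ on $S$ and $r_i=0$ elsewhere. Then $|\mathbf r|\le3\varepsilon K$ and $s(\mathbf r)\le|\mathbf r|/d$. Lemma 1(a) gives

$$\Delta(\mathbf r)\le\max\{a\varepsilon|\mathbf r|,s(\mathbf r)\}\le|\mathbf r|/d.$$

By Lemma 3(a), $|W(\mathbf r)\cap W(\mathbf b)|\le\sum_{i\in S}(b_i+r_i/d)$. Hence

$$|Q(\mathbf t)\setminus W(\mathbf b)|=|W(\mathbf r)\setminus W(\mathbf b)|\ge\Big(1-\frac2d\Big)|\mathbf t|-\frac2d\sum_{i\in S}b_i.$$

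This suffices, because $|\mathbf t|\ge\rho(\mathbf t)$ and $1/d=O(\varepsilon)$.

Now suppose $|\mathbf t|>\varepsilon K$. The inequality $1-(b_i+t_i)/K\le(1-b_i/K)(1-t_i/K)$ and (1) give

$$\rho(\mathbf b+\mathbf t)\ge\rho(\mathbf b)+\Big(1-\frac{\rho(\mathbf b)}K\Big)\rho(\mathbf t)\ge(1-2\varepsilon)\big(|\mathbf b|+\rho(\mathbf t)\big).$$

By Lemma 2,

$$|Q(\mathbf t)\setminus W(\mathbf b)|\ge|W(\mathbf b+\mathbf t)|-|\mathbf b|\ge\rho(\mathbf t)-O(\varepsilon)\big(|\mathbf b|+\rho(\mathbf t)\big).$$

Finally, $|\mathbf b|\le2\varepsilon K\le4\rho(\mathbf t)$ by (1). ∎

## Appendix E: Proof of Lemma 5

Let $\chi_i=\mathbf 1_{\{i\in\mathcal R\}}$. The sorted row $i$ of $\mathbf u^{\mathcal R}$ has entries $v_i(r)=u_{i,\pi_i(r+\chi_i)}$ for $r\le K-\chi_i$, and zero thereafter.

Let $J_1,\dots,J_N$ be independent and uniform on $[K]$. By the minimax theorem, there is a randomized rule that selects an agent $I$ from $(J_1,\dots,J_N)$ such that

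$$K\,\mathbb E\big[v_i(J_i)\mathbf 1_{\{I=i\}}\big]\ge V(\mathbf u^{\mathcal R})\qquad\text{for all }i.$$

Put $X_i(r)=K\,\mathbb P(I=i,\ J_i\le r)$. Then $X_i(r)\le r$ and

$$\sum_iX_i(r_i)\le K\,\mathbb P(J_i\le r_i\text{ for some }i)=\rho(\mathbf r).$$

Let $\theta$ be a sufficiently large absolute multiple of $\varepsilon$. For $1\le r\le K-\chi_i$, request

$$y_i(r)=\lceil(1-\theta)X_i(r)\rceil$$

resources from $P_i(r+\chi_i)$. If these requests can be met, summation by parts shows that agent $i$ receives at least

$$\sum_{r=1}^{K-\chi_i}\big(v_i(r)-v_i(r+1)\big)y_i(r)\ge(1-\theta)V(\mathbf u^{\mathcal R}).$$

It remains to check Claim 1. Let $\mathbf r$ have support $S$, and put $r'_i=r_i+\chi_i$ on $S$ and $r'_i=0$ elsewhere. We need $\sum_iy_i(r_i)\le|W(\mathbf r')|$.

If $|\mathbf r'|\ge\varepsilon K$, then $N\le2\varepsilon\rho(\mathbf r')$. By Lemma 4(a),

$$\sum_iy_i(r_i)\le(1-\theta)\rho(\mathbf r)+N\le(1-\theta+2\varepsilon)\rho(\mathbf r')\le|W(\mathbf r')|.$$

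Otherwise, let $\mathbf p$ be the coordinatewise minimum of $\mathbf r'$ and $\mathbf b$. Let $\mathbf t=\mathbf r'-\mathbf p$, with support $S'$. The prefixes of $\mathbf p$ form a subgraph of the head graph. A component containing $k\ge1$ agents of $S$ contributes at most $k-1$ repeats if it is a tree, and at most $k$ if it has one cycle. Hence $\Delta(\mathbf p)\le|S\cap\mathcal R|$. By Lemma 4(c) and (1),

$$|W(\mathbf r')|\ge|W(\mathbf p)|+|Q(\mathbf t)\setminus W(\mathbf b)|\ge|\mathbf r|-O(\varepsilon)\sum_{i\in S'}r_i.$$

For every agent, $y_i(r_i)\le r_i$. For $i\in S'$ we have $r_i\ge d$, so $y_i(r_i)\le(1-\theta+1/d)r_i$. The required inequality follows from the choice of $\theta$. ∎

## Appendix F: Proofs of Lemmas 6–8

For $0\le t_i\le K-b_i$, let $x=\prod_i(1-t_i/K)\in(0,1]$. Then $\rho(\mathbf t)=K(1-x)$, and

$$\lambda\sum_i\psi(t_i)+K\phi(\lambda)-\rho(\mathbf t)=K\Big(x-\lambda+\lambda\ln\frac\lambda x\Big)\in\Big[0,\ \frac{K(x-\lambda)^2}x\Big].\tag{9}$$

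The bounds follow from $1-1/v\le\ln v\le v-1$, and hold directly at $\lambda=0$.

**Proof of Lemma 6.** Give each resource of $W(\mathbf b)$ to its owner under $(A_i)$ if it lies in her head, and to any neighbor otherwise. Put $T_i=\{t:\pi_i(b_i+t)\in A_i\}$. Then $\widehat A_i\supseteq A_i$.

Let $z_{i,\lambda}=\max\{0,\max_t(y_i(t)-c_\lambda(t))\}$. For fixed $\lambda$, choose a maximizer $t_i$ if $z_{i,\lambda}>0$, and $t_i=0$ otherwise. The bundles $A_i$ are disjoint, so Lemma 4(b) and (9) give

$$\sum_iz_{i,\lambda}\le|Q(\mathbf t)|-\gamma\lambda\sum_i\psi(t_i)\le\gamma\Big(\rho(\mathbf t)-\lambda\sum_i\psi(t_i)\Big)\le\gamma K\phi(\lambda).\qquad∎$$

**Proof of Lemma 7.** We first show that, for an absolute constant $C_2$,

$$\sum_iy_i(t_i)\le(1+C_2\varepsilon)\rho(\mathbf t)\qquad\text{for all }\mathbf t.\tag{10}$$

If $x>1-\varepsilon$, then

$$\sum_iy_i(t_i)\le|\mathbf t|\le-K\ln x\le\rho(\mathbf t)/x\le(1+2\varepsilon)\rho(\mathbf t).$$

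Otherwise, take the largest $\lambda\in\Lambda$ with $\lambda\le x$. The quantity $(x-\lambda)^2/x$ is at most $2\varepsilon^2$ if $x\ge1/2$, and at most $\varepsilon$ if $x<1/2$. In both cases it is at most $2\varepsilon(1-x)$. By (6) and (9),

$$\sum_iy_i(t_i)\le\gamma(1+2\varepsilon)\rho(\mathbf t)+6n.$$

Here $n\le\varepsilon\rho(\mathbf t)$, which proves (10).

Let $\theta=(C_1+C_2)\varepsilon$ and

$$y'_i(t)=\max\big\{0,\ \lfloor(1-\theta)y_i(t)-C_1\varepsilon b_i\rfloor\big\}.$$

If $y'_i(t_i)>0$ on the support of $\mathbf t$, then (10) and Lemma 4(c) give

$$\sum_iy'_i(t_i)\le(1-C_1\varepsilon)\rho(\mathbf t)-C_1\varepsilon\sum_{i:t_i>0}b_i\le|Q(\mathbf t)\setminus W(\mathbf b)|.$$

Apply Claim 1 with $R_i(t)=Q_i(t)\setminus W(\mathbf b)$, and add $H_i$ to the resulting bundle of agent $i$. The bundles remain disjoint, and

$$|A_i\cap P_i(b_i+t)|\ge|H_i|+(1-\theta)y_i(t)-C_1\varepsilon b_i-1.$$

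The set $H_i$ contains all unshared resources in her head. Lemma 3(a) therefore gives $|H_i|\ge b_i/2\ge d/2$, so $C_1\varepsilon b_i+1=O(\varepsilon)|H_i|$. It follows that

$$|A_i\cap P_i(r)|\ge(1-O(\varepsilon))\,|\widehat A_i\cap P_i(r)|$$

for $r>b_i$. This also holds for $r\le b_i$, because $A_i\supseteq H_i$. Every consistent row is a nonnegative combination of indicators of prefixes, so the utility bound follows. ∎

**Proof of Lemma 8.** Arrange the agents of each component as the leaves of a balanced binary tree. Join the component roots by another balanced binary tree. A path from a leaf to the root has at most $h=2\lceil\log_2N\rceil+1$ nodes.

Let $\mathcal Z$ consist of the integers in $[0,4K]$ with at most $\lceil\log_2(4hD^2)\rceil$ significant binary digits. Then $|\mathcal Z|=O(D^2\log^2K)$. Rounding upward to this precision multiplies an integer by at most $1+\varepsilon^2/(2h)$.

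Each node stores a table indexed by *labels* in $\mathcal Z^\Lambda$. For each component, enumerate its at most $K$ head assignments and fill the tables as follows.

At leaf $i$, the label specifies $(z_{i,\lambda})_\lambda$. The sets $T_i$ that obey the first constraint of (6) form a laminar matroid, so the greedy algorithm maximizes $u_i(\widehat A_i)$. At an internal node, try every pair of child labels. Add them, round upward, and discard the pair if a coordinate exceeds $\beta_\lambda$. The value of a pair is the minimum of its two values. Keep the best value for each label.

At a component root, also maximize over the head assignments. Then merge the components in the same way. Since all rounding is upward, each entry at the final root describes a plan.

Now take any strict plan. Round its vectors $(z_{i,\lambda})_\lambda$ at the leaves and merge them as above. Coordinate $\lambda$ of every resulting label is at most

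$$\Big(1+\frac{\varepsilon^2}{2h}\Big)^h\gamma K\phi(\lambda)\le(1+\varepsilon^2)\gamma K\phi(\lambda)\le\beta_\lambda.$$

So none of these labels is discarded. By induction up the tree, the best final entry is at least as good as this plan.

The running time is $(D\log K)^{O(D)}$ times a fixed polynomial. Since $(\ln K)^k\le k!\,K$, this gives the stated bound. For the other objectives, replace the minimum by the product or the sum, and discard leaf entries below the floors. ∎

## Appendix G: Proof of Lemma 9

Here constants may depend on $L$. Divide the agents into three pools of size at least $\lfloor N/3\rfloor$: candidates, growers, and connectors. To *expose* an agent is to read her ordered list. A resource is *seen* once it appears in an exposed list. During the first two stages, abort if more than $N^{0.9}$ agents have been exposed.

**Growing a tree.** To *query* a seen, unqueried resource $j$, expose all unexposed growers whose lists contain $j$. Take the lowest-numbered one, if there is any. If her other $q-1$ resources were unseen before the query, accept her and make those resources the children of $j$.

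Given the history, the lists of the unexposed growers are independent and uniform among lists that avoid the queried resources. Before an abort, at least $N/4$ growers are unexposed and only $o(K)$ resources are seen. A query therefore succeeds with conditional probability at least

$$(1-o(1))\big(1-e^{-q/(4L)}\big)\ge p:=\frac q{2(4L+q)}.$$

Since $q(q-3)\ge10L>8L$, we have $(q-1)p>1$.

Starting from a root, query its descendants until the tree has at least $N^{2/3}$ resources or has no unqueried resource left. The number of unqueried resources dominates a random walk that starts at one and has steps $(q-1)\,\mathrm{Bernoulli}(p)-1$. This walk has positive drift. So, with conditional probability at least some constant $\sigma>0$, the tree reaches full size or the procedure aborts.

**Choosing core agents.** A trial exposes a new candidate, checks that all her resources were unseen, and grows trees from her three favorites in turn. With conditional probability at least $\sigma^3/2$, all three trees reach full size or the procedure aborts. Allow $\lceil\ln^2N\rceil$ trials for each vertex of $G$. The probability that some vertex exhausts its trials without an abort is $o(1)$.

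The number of lists containing a given resource is binomial with mean $q/L$. With probability $1-o(1)$, it is at most $\ln N$ for every resource. On that event, only $O(N^{0.1+2/3}\ln^3N)$ agents are exposed, so there is no abort.

**Joining ports.** Reserve a separate batch of $\lfloor N^{0.9}/6\rfloor$ connectors for each edge, and process the edges in turn. Look in the batch for an agent whose favorite lies in the tree of one port, whose second favorite lies in the tree of the other, and whose remaining listed resources are unseen. Only the list of the chosen connector is then marked as seen.

Given the past, the connectors in the batch qualify independently, each with probability $\Omega(N^{-2/3})$. Hence every edge finds a connector with probability $1-o(1)$.

For each edge, keep the connector and the accepted growers on the paths from the two ports to her two favorites. Discard all other growers. Every accepted list consisted of unseen resources apart from its designated attachments. The retained lists therefore have exactly the intersections required of an embedding, and $o(N)$ agents are used. ∎
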